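# WHAT FIRST-STAGE DECISIONS SEE: TOWER-TYPE BOUNDS FOR SCENARIO TREES VIA A QUANTITATIVE TREE-WEISFEILER-LEHMAN ANALYSIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Scenario trees that the Tree-Weisfeiler-Lehman (TWL) test cannot distinguish have the same optimal first-stage decisions. The universal approximation proof for MSP-GNN uses this fact by encoding the entire TWL class at the root, so that only the readout depends on the stochastic program. We ask how much of that class first-stage decisions need, and how accurately they determine it. For $T$-stage trees with $d$-dimensional uncertainty and costs that are Lipschitz in the uncertainty, both answers are towers of exponentials, and we find their exact heights. First, a single continuous encoder can serve all trees and all programs with regret $\varepsilon$. Its optimal width is a tower of height $T-2$ with $\Theta(\varepsilon^{-d})$ on top, and so is the optimal size of a program-independent reduced tree. Second, for $T\ge5$, two trees at nested distance at least $\varepsilon$ can agree on every program to within the reciprocal of such a tower of height $T-4$, and no closer. Consequently, the nested and symmetrized causal Wasserstein distances, which are known to induce the same topology, are Hölder equivalent exactly when $T\le4$.

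## 1 INTRODUCTION

A multistage stochastic program (MSP) has two ingredients. A scenario tree describes what will be learned and when, and a program describes the available decisions and their costs. The same forecast tree often feeds many programs. It is therefore attractive to compress the tree once, into a vector or a smaller tree, and to reuse the result.

The analysis of MSP-GNN (Anonymous, 2026) has this form. Its Lemma 1 shows that TWL-indistinguishable trees share their optimal first-stage decision. Its universal approximation proof then combines a program-independent encoder of TWL classes with a program-specific readout. That work assumes bounded branching and does not bound the encoder's width. It also shows, for one particular program, that the converse of its Lemma 1 fails. This suggests that decisions may need far less than the TWL class.

We measure this gap over all programs at once. Write $\operatorname{tow}_0(s)=s$ and $\operatorname{tow}_{j+1}(s)=\exp(\operatorname{tow}_j(s))$. We prove three results.

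▷ In Section 4, we construct a soft version of the TWL test. It gives one message-passing encoder with a regret guarantee for every program and every branching factor (Lemma 1).

▷ In Section 5.2, we show that its width, $\operatorname{tow}_{T-2}(\Theta(\varepsilon^{-d}))$, is optimal among all continuous encoders. Program-independent scenario reduction requires the same number of nodes (Theorem 1).

▷ In Section 5.3, we prove the sharp converse to target equivalence. For $T\ge5$, certifying nested distance below $\varepsilon$ requires agreement on all programs to precision $1/\operatorname{tow}_{T-4}(\Theta(\varepsilon^{-d}))$, and this precision suffices (Theorem 2).

The constants do not depend on $T$, so the towers appear already for scalar uncertainty and fixed accuracy. To our knowledge, the lower bounds of Theorem 1 and both bounds of Theorem 2 are new.

## 2 RELATED WORK

Three lines of work bear on these questions. Table 1 lists the closest earlier statements.

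Table 1: Earlier results and the bounds proved here.

| Question | Closest earlier result | This work |
|---|---|---|
| Width of a program-independent encoder | Existence for bounded branching (Anonymous, 2026) | $\operatorname{tow}_{T-2}(\Theta(\varepsilon^{-d}))$ for all trees |
| Size of a program-independent reduced tree | Polynomial for Lipschitz transition kernels (Backhoff et al., 2022) | $\operatorname{tow}_{T-2}(\Theta(\varepsilon^{-d}))$ for all trees |
| Precision at which decisions control nested distance | Equality of topologies (Backhoff-Veraguas et al., 2020) | $1/\operatorname{tow}_{T-4}(\Theta(\varepsilon^{-d}))$ |

**Distances between trees.** Pflug & Pichler (2012) bound differences of optimal values by the nested distance. Backhoff-Veraguas et al. (2020) prove that the nested distance, the symmetrized causal distance and optimal stopping values generate the same topology. For graphs, Chen et al. (2022) metrize the WL test by iterated optimal transport, and Böker et al. (2023) show that message-passing networks generate the topology of such metrics. These converse statements provide no rates.

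**Scenario reduction.** Backhoff et al. (2022) obtain polynomial rates under regularity assumptions on the process. Pflug & Pichler (2026) optimize the branching of quantization trees, and Bruneel et al. (2026) build trees from the regret of a given program. Passing to a Wasserstein space exponentiates covering numbers (Kloeckner, 2012), so towers are to be expected in the nested distance itself. This gives no lower bound for decisions: Theorem 2 shows that the nested distance can overstate their sensitivity by a tower-sized factor.

**Comparison and elicitation of information.** Comparing information by its value in all decision problems goes back to Blackwell (1953) and Le Cam (1964). Greenshtein (1996) treats sequential experiments, and Gensbittel et al. (2022) treat games. Chambers & Lambert (2021) show that beliefs about one's own future beliefs can be elicited, which is the qualitative ancestor of the positive half of Theorem 2.

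## 3 PROBLEM SETTING

### 3.1 Scenario Trees and the Nested Distance

A tree of height $0$ is a label $\xi\in[0,1]^d$. A tree $u$ of height $j$ consists of a label $\xi_u$ and a finite list $\operatorname{ch}(u)$ of trees of height $j-1$, with conditional probabilities $q_v\ge0$ summing to one. A $T$-stage tree has height $T-1$. We identify a node with its subtree and write $|\cdot|$ for the sup norm.

Let $\mu_u=\sum_{v\in\operatorname{ch}(u)}q_v\delta_v$. The **nested distance** between trees of equal height is

$$\rho(u,u')=|\xi_u-\xi_{u'}|+\mathcal W_\rho(\mu_u,\mu_{u'}),$$

where $\mathcal W_\rho$ is the optimal transport cost for $\rho$. The second term is absent at height $0$. This is a pseudometric, of diameter at most $j+1$ at height $j$.

By induction, $\rho$ vanishes exactly when the trees become isomorphic after null branches are deleted and identical sibling subtrees are merged. It is thus a metric form of the TWL test.

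### 3.2 Programs and the Decision Distance

A **program** $M$ consists of nonempty compact metric decision sets $\mathcal X_1,\dots,\mathcal X_T$ and a continuous total cost $F$ such that

$$|F(x_{1:T},\xi_{1:T})-F(x_{1:T},\xi'_{1:T})|\le\sum_{t=1}^T|\xi_t-\xi'_t|. \tag{1}$$

State variables are understood to have been eliminated through the dynamics. A policy assigns a decision in $\mathcal X_t$ to each stage-$t$ node.

Let $J_M(G;x_1)$ be the least expected cost on $G$ with root decision $x_1$, and let $J_M(G)=\min_{x_1}J_M(G;x_1)$. The **regret** of $x_1$ is $J_M(G;x_1)-J_M(G)$. The **decision distance** is

$$\Delta(G,G')=\sup_M|J_M(G)-J_M(G')|.$$

A *simulation* of $G'$ on $G$ is a randomized policy on $G$ that names a root-to-leaf path $x_1,\dots,x_T$ of $G'$, one node per stage, such that the path has its law under $G'$. The **causal distance** $\operatorname{CW}(G,G')$ is the minimum of $\mathbb E\sum_t|\xi_t-\xi_{x_t}|$ over simulations. When siblings have distinct labels, this is the usual causal Wasserstein distance between the two laws.

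**Proposition 1** (Meaning of the Decision Distance)**.** *For $T$-stage trees $G,G'$:*

*(a) $\Delta(G,G')\le\rho(G,G')$.*

*(b) In every program, a first-stage decision that is optimal on $G'$ has regret at most $2\Delta(G,G')$ on $G$. If $\Delta(G,G')>2\varepsilon$, then some program has no first-stage decision with regret at most $\varepsilon$ on both trees.*

*(c) $\Delta(G,G')=\max\{\operatorname{CW}(G,G'),\operatorname{CW}(G',G)\}$.*

Part (a) is the stability bound of Pflug & Pichler (2012), and part (c) is a sequential form of the Blackwell–Le Cam randomization criterion. Appendix A gives proofs for completeness.

## 4 A PROGRAM-INDEPENDENT GRAPH NEURAL NETWORK

The TWL test gives each node an exact color. We instead give it a probability distribution over a finite palette $\mathcal A_j$ of trees of its own height $j$.

**Palettes.** Write $\mathcal P(\mathcal A)$ for the probability simplex on $\mathcal A$. Let $\mathcal Y_0=[0,1]^d$ and $\mathcal Y_j=[0,1]^d\times\mathcal P(\mathcal A_{j-1})$. We regard $(\xi,r)\in\mathcal Y_j$ as the tree with label $\xi$ and child distribution $r$. The diameter bound gives

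$$\rho\big((\xi,r),(\xi',r')\big)\le|\xi-\xi'|+\tfrac j2\|r-r'\|_1. \tag{2}$$

**Soft hashing.** Fix an integer resolution $m\ge2$. Define $K_j:\mathcal Y_j\to\mathcal P(\mathcal A_j)$ by Gibbs weights, as in the exponential mechanism of McSherry & Talwar (2007):

$$K_j(y)(a)\propto e^{-\beta_j\rho(y,a)},\qquad \beta_j=2^jm\log|\mathcal A_j|.$$

**Message passing.** A leaf computes $z_u=K_0(\xi_u)$. A node of height $j\ge1$ computes

$$r_u=\sum_{v\in\operatorname{ch}(u)}q_vz_v,\qquad \hat u=(\xi_u,r_u),\qquad z_u=K_j(\hat u). \tag{3}$$

For leaves, set $\hat u=u$. With stages and conditional probabilities included in the node features, (3) is a sum-aggregation network with $T-1$ layers and continuous layer maps. Its root embedding $\hat G$ is both a vector and a scenario tree.

**Lemma 1** (Soft TWL Encoding)**.** *The palettes can be chosen so that, at every height $j$:*

*(i) $2\le|\mathcal A_j|\le\operatorname{tow}_j(5m^d)$;*

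*(ii) $\|K_j(y)-K_j(y')\|_1\le\beta_j\rho(y,y')$ for all $y,y'\in\mathcal Y_j$;*

*(iii) $\rho(u,\hat u)\le8/m$ for every tree $u$.*

See Appendix B for the proof. By Proposition 1, solving any program on $\hat G$ yields a first-stage decision with regret at most $16/m$ on $G$.

## 5 TOWER-TYPE BOUNDS FOR ENCODING AND TARGET EQUIVALENCE

The analysis has three steps: (i) construct many trees that programs can tell apart (Lemma 2); (ii) deduce that the encoder (3) is optimal (Theorem 1); and (iii) use both constructions to determine how well decisions control the nested distance (Theorem 2).

### 5.1 Decision Codes

For trees $a,u$ of equal height, define $\ell(a,u)=|a-u|$ at height $0$, and otherwise

$$\ell(a,u)=\sum_{v\in\operatorname{ch}(u)}q_v\min_{b\in\operatorname{ch}(a)}\ell(b,v). \tag{4}$$

This is the value of a stochastic shortest-path problem. Nature walks down $u$, the decision-maker answers each step with a step down $a$, and the cost is the distance between the two final leaves.

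**Lemma 2** (Decision Codes)**.** *Let $m^d\ge2048$. There are finite sets $\mathcal C_j$ of height-$j$ trees, with all non-leaf labels zero and with children in $\mathcal C_{j-1}$ for $j\ge1$, such that*

$$|\mathcal C_j|\ge64\operatorname{tow}_j(m^d/128).$$

*Moreover, $\ell(u,u)=0$, and $\rho(a,u)\ge\ell(a,u)\ge1/(4m)$ for distinct $a,u\in\mathcal C_j$.*

Lemma 2 is proved in Appendix C. Each stage exponentiates the number of codewords, while all stages together reduce their separation by a factor of at most four.

### 5.2 Optimal Encoders and Reduced Trees

An *encoder* is a map $E$ from $T$-stage trees to $\mathbb R^w$ that is continuous in the labels and probabilities for each fixed tree shape. It is *$\varepsilon$-universal* if every program has a readout $R:\mathbb R^w\to\mathcal X_1$ such that $R(E(G))$ has regret at most $\varepsilon$ for all $G$. The readout may be any function.

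Let $W_T(\varepsilon)$ be the least width $w$ of an $\varepsilon$-universal encoder. Let $S_T(\varepsilon)$ be the least $n$ such that every $T$-stage tree is within decision distance $\varepsilon$ of a $T$-stage tree with at most $n$ nodes.

Below, $c,C,\varepsilon_0>0$ depend only on $d$.

**Theorem 1** (Cost of Program Independence)**.** *For all $T\ge3$ and $0<\varepsilon\le\varepsilon_0$,*

$$\operatorname{tow}_{T-2}(c\varepsilon^{-d})\ \le\ W_T(\varepsilon),\ S_T(\varepsilon)\ \le\ \operatorname{tow}_{T-2}(C\varepsilon^{-d}).$$

*The network (3) attains both upper bounds.*

Theorem 1 is proved in Appendix D. The width lower bound holds on a compact family of trees of a single shape. It applies to every continuous architecture, whatever its depth or internal width.

### 5.3 The Converse of Target Equivalence

Define

$$\omega_T(\varepsilon)=\inf\{\Delta(G,G'):\ G,G'\text{ have }T\text{ stages and }\rho(G,G')\ge\varepsilon\}.$$

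**Theorem 2** (Sharp Converse)**.** *Let $0<\varepsilon\le\varepsilon_0$. If $2\le T\le4$, then $\omega_T(\varepsilon)\ge\varepsilon^C$. If $T\ge5$, then*

$$\frac1{\operatorname{tow}_{T-4}(C\varepsilon^{-d})}\ \le\ \omega_T(\varepsilon)\ \le\ \frac1{\operatorname{tow}_{T-4}(c\varepsilon^{-d})}.$$

In particular, $\Delta=0$ implies $\rho=0$. The converse of target equivalence therefore holds once all programs are considered and duplicate and null branches are removed.

The proof is in Appendix E. For the upper bound, we arrange a long chain of successively coarser forecasts and compare its even members with its odd members. Every program has monotone values along the chain, so the differences telescope. The use of a mixture that barely changes under a shift of scale is inspired by the embezzling states of van Dam & Hayden (2003).

For the lower bound, we build two programs that reward each node for reporting the message $r_u$ of (3).

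**Corollary 1.** *On $T$-stage trees, $T\ge2$, the nested distance is bounded by a constant times a positive power of the symmetrized causal distance if and only if $T\le4$. For fixed $T\ge5$, as $\delta\to0$,*

$$\sup\{\rho(G,G'):\Delta(G,G')\le\delta\}=\Theta\Big(\big(\underbrace{\log\cdots\log}_{T-4}\tfrac1\delta\big)^{-1/d}\Big).$$

*The same holds for finitely supported processes with their natural filtrations.*

The first two statements follow by inverting Theorem 2 and applying Proposition 1(c). For the last, perturb the labels so that siblings differ. This changes $\rho$, and hence $\Delta$, by arbitrarily little. The root is deterministic, so $T$ stages correspond to $T-1$ random steps.

## 6 CONCLUSION AND LIMITATIONS

First-stage decisions determine a scenario tree up to nested distance zero, but from five stages on they do so only with an iterated-logarithmic modulus. This weak dependence does not make trees easy to compress. An encoder that serves every program still needs a tower of height $T-2$.

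These are worst-case statements. The hard programs have very large decision sets, and the hard trees have irregular conditional distributions. The results therefore do not preclude small networks for a fixed program or for regular processes. Uncertain constraints are covered only when they can be folded into a cost satisfying (1). We have not determined the best Hölder exponents for $T=3$ and $T=4$.

## REFERENCES

Anonymous. MSP-GNN: Learning first-stage decisions in multistage stochastic programming via subtree permutation invariance. Submitted to ICLR 2027, 2026.

J. Backhoff, D. Bartl, M. Beiglböck, and J. Wiesel. Estimating processes in adapted Wasserstein distance. *Annals of Applied Probability*, 32, 2022.

J. Backhoff-Veraguas, D. Bartl, M. Beiglböck, and M. Eder. All adapted topologies are equal. *Probability Theory and Related Fields*, 178, 2020.

D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24, 1953.

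J. Böker, R. Levie, N. Huang, S. Villar, and C. Morris. Fine-grained expressivity of graph neural networks. In *NeurIPS*, 2023.

R. Bruneel, M. Schuurmans, and P. Patrinos. Regret-based scenario-tree construction for multistage stochastic programs with deterministic constraints. arXiv:2610.32700, 2026.

C. P. Chambers and N. S. Lambert. Dynamic belief elicitation. *Econometrica*, 89, 2021.

S. Chen, S. Lim, F. Mémoli, Z. Wan, and Y. Wang. Weisfeiler-Lehman meets Gromov-Wasserstein. In *ICML*, 2022.

R. DeVore, R. Howard, and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Mathematica*, 63, 1989.

F. Gensbittel, M. Pęski, and J. Renault. Value-based distance between information structures. *Theoretical Economics*, 17, 2022.

E. N. Gilbert. A comparison of signalling alphabets. *Bell System Technical Journal*, 31, 1952.

T. Gneiting and A. E. Raftery. Strictly proper scoring rules, prediction, and estimation. *Journal of the American Statistical Association*, 102, 2007.

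E. Greenshtein. Comparison of sequential experiments. *Annals of Statistics*, 24, 1996.

B. Kloeckner. A generalization of Hausdorff dimension applied to Hilbert cubes and Wasserstein spaces. *Journal of Topology and Analysis*, 4, 2012.

L. Le Cam. Sufficiency and approximate sufficiency. *Annals of Mathematical Statistics*, 35, 1964.

F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

G. Ch. Pflug and A. Pichler. A distance for multistage stochastic optimization models. *SIAM Journal on Optimization*, 22, 2012.

G. Ch. Pflug and A. Pichler. Approximation of multistage stochastic processes. arXiv:2611.35763, 2026.

W. van Dam and P. Hayden. Universal entanglement transformations without communication. *Physical Review A*, 67, 2003.

# APPENDICES

## A PROOF OF PROPOSITION 1

**Part (a).** Let $U_t(x_{<t},\xi_{<t},u)$ be the optimal conditional total cost at a stage-$t$ node $u$, given the past decisions and labels. For $t<T$,

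$$U_t(x_{<t},\xi_{<t},u)=\min_{x_t}\int U_{t+1}\big(x_{\le t},(\xi_{<t},\xi_u),v\big)\,d\mu_u(v).$$

By (1) and backward induction, $U_t$ is 1-Lipschitz in $(\xi_{<t},u)$ for the distance $\sum_{i<t}|\xi_i-\xi_i'|+\rho(u,u')$. Take $t=1$.

**Part (b).** Fixing $x_1$ produces another program. Hence $|J_M(G;x_1)-J_M(G';x_1)|\le\Delta(G,G')$ for every $x_1$, which gives the first claim.

For the second, we may assume $J_M(G)+2\varepsilon<J_M(G')$. Add an isolated first-stage decision whose constant cost is the midpoint of these two values. It has regret above $\varepsilon$ on $G$, and every other decision has regret above $\varepsilon$ on $G'$.

**Part (c).** Given a simulation, play on $G$ the decisions that an optimal policy for $G'$ assigns to the named nodes. By (1), this shows $J_M(G)-J_M(G')\le\operatorname{CW}(G,G')$.

Conversely, for a function $\phi$ on the leaves of $G'$, let $M_\phi$ be the program that names nodes of $G'$ at cost $\sum_t|\xi_t-\xi_{x_t}|+\phi(x_T)$. Sequences that are not paths receive a constant cost larger than any path cost. Following the true path gives $J_{M_\phi}(G')\le\mathbb E_{G'}\phi$.

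Finding an optimal simulation is a feasible finite linear program over mixtures of deterministic policies. Dualizing the constraint on the law of $x_T$ gives

$$\operatorname{CW}(G,G')=\max_\phi\big[J_{M_\phi}(G)-\mathbb E_{G'}\phi\big]\le\sup_M\big[J_M(G)-J_M(G')\big].$$

Exchanging $G$ and $G'$ completes the proof. □

## B PROOF OF LEMMA 1 (SOFT TWL ENCODING)

We construct the palettes, analyze the Gibbs weights, and sum the errors over the heights.

**Step 1: Palettes.** We choose $\mathcal A_j\subset\mathcal Y_j$ so that every point of $\mathcal Y_j$ is within nested distance $3\cdot2^{-j}/m$ of it. Let $\Gamma_n$ be the set of centers of the $n^d$ congruent subcubes of $[0,1]^d$. Its covering radius is $1/(2n)$. Set $\mathcal A_0=\Gamma_m$.

Let $\mathcal A_1$ consist of all $(\xi,r)$ with $\xi\in\Gamma_m$ and all entries of $r$ multiples of $m^{-d}$. Then

$$|\mathcal A_1|\le m^d4^{m^d}\le n_1:=8^{m^d}.$$

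To bound its covering radius, order $\Gamma_m$ along a snake path with steps of length $1/m$. Round the cumulative sums of a probability vector down to multiples of $m^{-d}$. This moves mass at most $m^{-d}$ across each of fewer than $m^d$ steps, at total cost at most $1/m$. Rounding the label adds at most $1/(2m)$.

For $j\ge2$, put $n_j=2^{n_{j-1}^2}$, and assume $|\mathcal A_{j-1}|\le n:=n_{j-1}$. By induction, $n\ge\max\{64,d,4^jm\}$. Let $\mathcal A_j$ consist of all $(\xi,r)$ with $\xi\in\Gamma_n$ and all entries of $r$ multiples of $n^{-2}$.

Rounding changes $r$ by at most $1/n$ in $\ell_1$. By (2), the covering radius is at most $(j+1)/(2n)\le2^{-j}/m$. Also,

$$|\mathcal A_j|\le n^d(n^2+1)^n\le(2n^3)^n\le n_j.$$

Finally, $3n_1^2\le e^{5m^d}$ and $3n_j^2\le\exp(3n_{j-1}^2)$. This proves (i).

**Step 2: Gibbs weights.** Let $g_a=\rho(y',a)-\rho(y,a)$, so that $\|g\|_\infty\le\rho(y,y')$. Interpolate linearly between the two exponent vectors. Along this path the Gibbs distribution $p$ has derivative $-\beta_jp_a(g_a-\langle p,g\rangle)$. The $\ell_1$ norm of this derivative is at most $\beta_j\sqrt{\operatorname{Var}_pg}\le\beta_j\|g\|_\infty$. This proves (ii).

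The distribution $K_j(y)$ minimizes $\langle p,\rho(y,\cdot)\rangle-H(p)/\beta_j$, where $H$ is the entropy. Comparing it with a point mass gives

$$\sum_aK_j(y)(a)\rho(y,a)\le\min_a\rho(y,a)+\frac{\log|\mathcal A_j|}{\beta_j}\le\frac{4\cdot2^{-j}}m. \tag{5}$$

**Step 3: Accumulated error.** Let $e_j$ be the supremum of $\sum_az_u(a)\rho(u,a)$ over trees $u$ of height $j$, and set $e_{-1}=0$. The coupling that puts mass $q_vz_v(a)$ on $(v,a)$ shows that $\rho(u,\hat u)\le e_{j-1}$.

By (5) and the triangle inequality, $e_j\le e_{j-1}+4\cdot2^{-j}/m$. Thus $e_j\le8/m$ for all $j$, which proves (iii). □

## C PROOF OF LEMMA 2 (DECISION CODES)

We apply the greedy code construction of Gilbert (1952) once per stage.

**Step 1: Construction.** Set $\mathcal C_0=\Gamma_m$, and write

$$b_j=8^{2^j},\qquad k_j=\lfloor|\mathcal C_j|/b_{j+1}\rfloor.$$

Given $\mathcal C_{j-1}$, select $k=k_{j-1}$ disjoint blocks of $b_j$ elements each. A *word* chooses one element from each block.

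At most $2^kb_j^{(1-2^{-j})k}$ words agree with a given word in more than $2^{-j}k$ positions. Greedy selection therefore produces at least $b_j^{2^{-j}k}/2^k=4^k$ words, any two of which agree in at most $2^{-j}k$ positions.

Turn each selected word into a tree with root label $0$ and the word's entries as equiprobable children. These trees form $\mathcal C_j$.

**Step 2: Separation.** By induction, $\ell(u,u)=0$. Also $\ell\le\rho$ by induction, since any coupling transports each child of $u$ to children of $a$.

If $a\ne u$ in $\mathcal C_j$, at least a fraction $1-2^{-j}$ of the children of $u$ are not children of $a$. Hence (4) gives

$$\ell(a,u)\ge\frac1m\prod_{i=1}^j(1-2^{-i})\ge\frac1{2m}\Big(1-\sum_{i\ge2}2^{-i}\Big)=\frac1{4m}.$$

**Step 3: Growth.** We have $k_0=\lfloor m^d/64\rfloor\ge\max\{32,m^d/128\}$. Suppose $k_{j-1}\ge2^{j+4}$. Since $(4/e)^{16}>128$,

$$(4/e)^{k_{j-1}}\ge128^{2^j}\ge2b_{j+1}.$$

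Thus $|\mathcal C_j|/b_{j+1}\ge2e^{k_{j-1}}$, and so $k_j\ge e^{k_{j-1}}\ge2^{j+5}$. By induction, $|\mathcal C_j|\ge64k_j\ge64\operatorname{tow}_j(m^d/128)$. □

## D PROOF OF THEOREM 1 (COST OF PROGRAM INDEPENDENCE)

We repeatedly use

$$\operatorname{tow}_j(s)^{2^j}\le\operatorname{tow}_j(2s)\qquad(j\ge1,\ s\ge2). \tag{6}$$

For $j=1$ this is an equality. The inductive step follows by exponentiating $2^{j+1}y\le y^{2^j}$, which holds for $y=\operatorname{tow}_j(s)\ge4$.

**Step 1: Upper bounds.** Apply Lemma 1 with $m=\lceil16/\varepsilon\rceil$, and put $\tau=\operatorname{tow}_{T-2}(5m^d)$. By Proposition 1, $\Delta(G,\hat G)\le\varepsilon/2$, and the encoder $G\mapsto\hat G$ is $\varepsilon$-universal.

Its width is at most $d+\tau$. The tree $\hat G$ has branching at most $\tau$, and therefore at most $\tau^T$ nodes. Since $T\le4^{T-2}$, two applications of (6) bound both numbers by $\operatorname{tow}_{T-2}(20m^d)$.

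**Step 2: Path programs.** For the lower bounds, take $m=\lfloor1/(20\varepsilon)\rfloor$ and $s=m^d/128$. Lemma 2 applies if $\varepsilon_0$ is small.

For nonempty $B\subseteq\mathcal C_{T-2}$, define a program $M_B$ as follows. The set $\mathcal X_1$ is a singleton, $\mathcal X_2=B$, and $\mathcal X_t=\mathcal C_{T-t}$ for $t\ge3$. The cost is $|\xi_T-x_T|$ if $x_{t+1}\in\operatorname{ch}(x_t)$ for all $2\le t<T$, and it is $1$ otherwise.

This cost satisfies (1), and violating the path rule never helps. By backward induction,

$$J_{M_B}(G)=\sum_{u\in\operatorname{ch}(G)}q_u\min_{a\in B}\ell(a,u). \tag{7}$$

**Step 3: Width.** We use an antipodal argument, as in DeVore et al. (1989). Let $N=|\mathcal C_{T-2}|$. The vectors $\theta\in\mathbb R^N$ with $\sum_u\theta_u=0$ and $\|\theta\|_1=2$ form a centrally symmetric sphere of dimension $N-2$.

Let $G_\theta$ have root label $0$ and children $u\in\mathcal C_{T-2}$, with probabilities $(\max\{\theta_u,0\}+1/N)/2$. If $w\le N-2$, the Borsuk–Ulam theorem gives $\theta$ with $E(G_\theta)=E(G_{-\theta})$.

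Take $B=\{u:\theta_u>0\}$. By (7) and Lemma 2,

$$J_{M_B}(G_{-\theta})-J_{M_B}(G_\theta)\ge\frac1{8m}>2\varepsilon.$$

Every readout returns the same decision on these two trees. By Proposition 1(b), $E$ is not $\varepsilon$-universal. Hence $W_T(\varepsilon)\ge N-1\ge\operatorname{tow}_{T-2}(s)$.

**Step 4: Reduced trees.** For distinct $a,u\in\mathcal C_{T-1}$, applying (7) with $B=\operatorname{ch}(a)$ gives $\Delta(a,u)\ge\ell(a,u)\ge1/(4m)$.

Let $n=S_T(\varepsilon)\ge T$. Replace each codeword by a tree with at most $n$ nodes within decision distance $\varepsilon$. By the triangle inequality and Proposition 1(a), the replacements have pairwise nested distance at least $1/(4m)-2\varepsilon\ge3/(20m)$.

There are at most $4^n$ ordered shapes with at most $n$ nodes. Suppose two trees have the same shape and all their labels and probabilities agree within $\eta$. Couple corresponding children as far as possible. Each stage then adds at most $\eta+Tn\eta/2$ to the nested distance, so the total is at most $n^3\eta$.

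Partition $[0,1]$ into $9mn^3$ equal intervals. Since $1/(9m)<3/(20m)$, no two replacements can have the same shape and all their parameters in the same intervals. Therefore

$$|\mathcal C_{T-1}|\le4^n(9mn^3)^{(d+1)n}.$$

Taking logarithms gives $\operatorname{tow}_{T-2}(s)\le8(d+1)mn^2$. For small $\varepsilon_0$, we have $8(d+1)m\le e^{s/2}\le\operatorname{tow}_{T-2}(s/2)$. Two applications of (6) now give $n\ge\operatorname{tow}_{T-2}(s/4)$. □

## E PROOF OF THEOREM 2 (SHARP CONVERSE)

### E.1 Distant Trees That All Programs Nearly Confuse

Let $T\ge5$, $m=\lfloor1/(20\varepsilon)\rfloor$ and $s=m^d/128$.

**Step 1: A chain of forecasts.** Let $k$ be the largest integer with $2^{2k-1}\le|\mathcal C_{T-3}|$. By Lemma 2 and (6),

$$k\ge\tfrac12\operatorname{tow}_{T-4}(s)\ge\operatorname{tow}_{T-4}(s/2).$$

Choose $2^{2k-1}$ codewords in $\mathcal C_{T-3}$. Take successively coarser partitions $\Pi_0,\dots,\Pi_{2k-1}$ of them, where each cell of $\Pi_i$ has $2^i$ elements. Regard a cell as a node with label $0$ whose equiprobable children are its elements.

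Let $G_i$ be the $T$-stage tree with root label $0$ whose equiprobable children are the cells of $\Pi_i$. Define $G$ and $G'$, also with root label $0$, by

$$\mu_G=\frac1k\sum_{i=0}^{k-1}\mu_{G_{2i}},\qquad\mu_{G'}=\frac1k\sum_{i=0}^{k-1}\mu_{G_{2i+1}}.$$

**Step 2: The nested distance is large.** A child of $G$ and a child of $G'$ are cells whose sizes differ by a factor of at least two. At least half the mass of the larger cell lies outside the smaller one, and this mass must move by at least $1/(4m)$. Every such pair is therefore at distance at least $1/(8m)$. Hence $\rho(G,G')\ge1/(8m)\ge\varepsilon$.

**Step 3: The decision distance is small.** Fix $M$ and $x_1$, and write $v_i=J_M(G_i;x_1)$. A policy on $G_{i+1}$ induces a policy on $G_i$ with the same cost: at and below each cell, use the decisions prescribed for the coarser cell containing it. Thus

$$v_0\le v_1\le\dots\le v_{2k-1}.$$

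All non-leaf labels are zero, so $v_{2k-1}-v_0\le\rho(G_0,G_{2k-1})\le1$. Once $x_1$ is fixed, the optimization separates over the children of the root. Therefore

$$0\le J_M(G';x_1)-J_M(G;x_1)=\frac1k\sum_{i=0}^{k-1}(v_{2i+1}-v_{2i})\le\frac1k.$$

Minimizing over $x_1$ and taking the supremum over $M$ gives $\Delta(G,G')\le1/k$. This is the upper bound on $\omega_T(\varepsilon)$.

### E.2 Programs That Separate Distant Trees

Let $\rho(G,G')\ge\varepsilon$. If the root labels differ by at least $\varepsilon/2$, the cost $|\xi_1-\xi_G|$ gives $\Delta(G,G')\ge\varepsilon/2$, which suffices.

Otherwise, Kantorovich–Rubinstein duality and Lipschitz extension give a 1-Lipschitz function $\phi$ on all trees of height $T-2$ such that

$$\int\phi\,d\mu_G-\int\phi\,d\mu_{G'}\ge\varepsilon/2.$$

For $T=2$, the cost $\phi(\xi_2)$ again gives $\Delta(G,G')\ge\varepsilon/2$. Assume $T\ge3$ from now on.

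**Step 1: Reduction to messages.** Apply Lemma 1 with $m=\lceil64/\varepsilon\rceil$, and set $\Phi(G)=\sum_{u\in\operatorname{ch}(G)}q_u\phi(\hat u)$. Since $\rho(u,\hat u)\le\varepsilon/8$,

$$\Phi(G)-\Phi(G')\ge\varepsilon/4. \tag{8}$$

Put

$$\Lambda=T2^Tm\Big(2+\max_{j\le T-3}\log|\mathcal A_j|\Big).$$

By (2) and Lemma 1(ii), the maps $K_j$ with $j\le T-3$ are $\Lambda$-Lipschitz from the distance $|\xi-\xi'|+\|r-r'\|_1$ to $\ell_1$. The restriction of $\phi$ to $\mathcal Y_{T-2}$ is also $\Lambda$-Lipschitz for this distance. We never use $K_{T-2}$, which saves one level of the tower.

**Step 2: A bounded scoring rule.** On a simplex with $N$ vertices, let

$$h(p)=\sum_a(p_a+1/N)\log(1+Np_a).$$

Then $\|\nabla h\|_\infty\le2+\log N$. By Cauchy–Schwarz, its Hessian form satisfies

$$\sum_a\frac{v_a^2}{p_a+1/N}\ge\frac12\|v\|_1^2.$$

The associated proper score (Gneiting & Raftery, 2007) is $L(x,y)=-h(x)-\langle\nabla h(x),y-x\rangle$. It is affine in $y$, and

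$$L(y,y)=-h(y),\qquad L(x,y)\ge-h(y)+\tfrac14\|x-y\|_1^2. \tag{9}$$

For $2\le t<T$, write $h_t,L_t$ for these functions on $\mathcal P(\mathcal A_{T-t-1})$. Both $h_t$ and $L_t(x,\cdot)$ are $\Lambda$-Lipschitz in $\ell_1$.

**Step 3: Two programs.** At each stage $2\le t<T$, the decision is a report $x_t\in\mathcal P(\mathcal A_{T-t-1})$. The sets $\mathcal X_1$ and $\mathcal X_T$ are singletons. Define the reported colors

$$y_t=K_{T-t}(\xi_t,x_t)\quad(3\le t<T),\qquad y_T=K_0(\xi_T).$$

A later report can be distorted to improve an earlier score. To limit this, we give later stages much larger weights:

$$\kappa=\frac{32T\Lambda^4}\varepsilon,\qquad\lambda_t=\Lambda^{-2}\kappa^{\,2^{t-1}-2^{T-2}}\quad(1\le t<T).$$

All weights are at most $\Lambda^{-2}$, and for $2\le t<T$,

$$\lambda_t\ge2\Lambda\lambda_{t-1},\qquad\lambda_{t-1}^2/\lambda_t=\lambda_1/\kappa. \tag{10}$$

Let $M_\pm$ have cost

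$$F_\pm=\pm\lambda_1\phi(\xi_2,x_2)+\sum_{t=2}^{T-1}\lambda_tL_t(x_t,y_{t+1}).$$

Each label enters at most one term, with Lipschitz constant at most $\Lambda^2$ times that term's weight. Hence both programs satisfy (1).

The *truthful* policy reports $r_u$ at node $u$, so that its reported colors are the $z_u$ of (3). Write $r_t,z_t$ for these quantities at the random stage-$t$ node. By (3) and (9), the truthful policy costs

$$\pm\lambda_1\Phi(G)-\Psi(G),\qquad\text{where }\Psi(G)=\sum_{t=2}^{T-1}\lambda_t\mathbb E\,h_t(r_t).$$

**Step 4: Misreporting gains little.** Consider any policy. For $2\le t<T$, let $\bar y_t$ be the conditional mean of $y_{t+1}$ given the stage-$t$ node, and set

$$e_t=\mathbb E\|x_t-\bar y_t\|_1,\qquad\delta_t=\mathbb E\|x_t-r_t\|_1,\qquad\delta_T=0.$$

The conditional mean of $z_{t+1}$ is $r_t$. Therefore

$$\mathbb E\|\bar y_t-r_t\|_1\le\mathbb E\|y_{t+1}-z_{t+1}\|_1\le\Lambda\delta_{t+1}.$$

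It follows that $\delta_t\le e_t+\Lambda\delta_{t+1}$, and hence $\delta_t\le\sum_{i=t}^{T-1}\Lambda^{i-t}e_i$.

By affinity in the second argument, (9) and Jensen's inequality,

$$\mathbb E\,L_t(x_t,y_{t+1})\ge-\mathbb E\,h_t(\bar y_t)+\tfrac14e_t^2\ge-\mathbb E\,h_t(r_t)-\Lambda^2\delta_{t+1}+\tfrac14e_t^2.$$

The expectation of the term containing $\phi$ differs from its truthful value by at most $\lambda_1\Lambda^2\delta_2$. The policy's cost minus the truthful cost is therefore at least

$$\sum_{i=2}^{T-1}\Big(\frac{\lambda_i}4e_i^2-e_i\sum_{t=1}^{i-1}\lambda_t\Lambda^{i-t+1}\Big).$$

By (10), the inner sum is at most $2\Lambda^2\lambda_{i-1}$. Minimizing each quadratic in $e_i$ bounds the whole expression below by

$$-\sum_{i=2}^{T-1}\frac{4\Lambda^4\lambda_{i-1}^2}{\lambda_i}\ge-\frac{4T\Lambda^4\lambda_1}\kappa=-\frac{\lambda_1\varepsilon}8.$$

Thus, for $G$ and likewise for $G'$,

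$$-\frac{\lambda_1\varepsilon}8\le J_{M_\pm}(G)-\big(\pm\lambda_1\Phi(G)-\Psi(G)\big)\le0. \tag{11}$$

**Step 5: Separation.** The terms $\Psi$ cancel when the two programs are combined. By (8) and (11),

$$2\Delta(G,G')\ge\big[J_{M_+}(G)-J_{M_+}(G')\big]+\big[J_{M_-}(G')-J_{M_-}(G)\big]\ge\frac{\lambda_1\varepsilon}2-\frac{\lambda_1\varepsilon}4.$$

Hence

$$\Delta(G,G')\ge\lambda_1\varepsilon/8\ge\kappa^{-2^{T-2}}.$$

If $T\in\{3,4\}$, then $\log|\mathcal A_j|\le5m^d$ for $j\le T-3$. So $\kappa$ is polynomially bounded in $1/\varepsilon$, which gives $\omega_T(\varepsilon)\ge\varepsilon^C$.

If $T\ge5$, put $\tau=\operatorname{tow}_{T-4}(5m^d)$. Each of $T2^T$, $32T$, $m$, $1/\varepsilon$ and $\max_{j\le T-3}\log|\mathcal A_j|$ is at most $\tau$. Thus $\Lambda\le\tau^4$ and $\kappa\le\tau^{18}$. Since $18\cdot2^{T-2}\le(2^{T-4})^8$, eight applications of (6) give

$$\kappa^{2^{T-2}}\le\operatorname{tow}_{T-4}(1280\,m^d).$$

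As $m=\lceil64/\varepsilon\rceil$, this is the claimed lower bound on $\omega_T(\varepsilon)$. □
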